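# Compression of Sparse Data with Shallow Autoencoders: Limits That Hold for All Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Kögler, Shevchenko, Hassani and Mondelli (2024) proved that gradient descent on a one-bit autoencoder with a linear decoder compresses sparse Gaussian data no better than Gaussian data. They also showed that an output nonlinearity helps when the encoder is a random rotation. We bound what any other choice of weights can achieve, in every dimension and for every i.i.d. Gaussian scale mixture. At rate $r\le1$, a linear decoder has error at least $1-\frac{\pi}{4G}r\approx1-0.857r$, where $G$ is Catalan's constant, however sparse the data are. An explicit autoencoder approaches $1-\frac\pi4r\approx1-0.785r$ on very sparse Gaussian data. At high rate, the optimal error is asymptotic to the Gaussian value $(\frac\pi2-1)/r$. For an output nonlinearity whose slopes differ by a factor at most $\kappa$, the optimal error on very sparse data at rate $r\le 1$ is asymptotic to $(\frac{\pi}{2r}-1)/\kappa^2$ as $\kappa\to\infty$. A random rotation attains this value.

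## 1. Introduction

A one-bit autoencoder maps $\boldsymbol x\in\mathbb R^d$ to the $n$ bits $\operatorname{sign}(\boldsymbol B\boldsymbol x)$, where $\boldsymbol B\in\mathbb R^{n\times d}$. Its rate is $r=n/d$. The simplest decoder is a matrix $\boldsymbol A\in\mathbb R^{d\times n}$:
$$\hat{\boldsymbol x}=\boldsymbol A\operatorname{sign}(\boldsymbol B\boldsymbol x).\tag{1}$$
One can also apply a function $f$ to each output coordinate:
$$\hat{\boldsymbol x}=f(\boldsymbol A\operatorname{sign}(\boldsymbol B\boldsymbol x)).\tag{2}$$
In both cases the loss is the mean squared error (MSE) $\mathcal R=d^{-1}\mathbb E\|\boldsymbol x-\hat{\boldsymbol x}\|^2$.

For standard Gaussian data and $r\le1$, the minimum MSE of (1) is $1-2r/\pi$ (Shevchenko et al., 2023). Kögler et al. (2024) proved that, for $r<1$, gradient descent reaches the same value when only a fraction $p$ of the coordinates are nonzero. They also computed the smaller MSE of (2) when $\boldsymbol B$ consists of rows of a random rotation, called a Haar encoder.

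These results on sparse data concern particular weights. They leave open whether better weights bring (1) down to the error $1-r$ of unquantized PCA. Neither that rank bound nor Shannon's distortion-rate function excludes an error tending to zero at $r=1$ as $p\to0$. This leads to two questions:

> *How much can a shallow autoencoder gain from sparsity when its weights are arbitrary? When is a random rotation the best encoder?*

Our contributions are as follows.

- Theorem 4.1 gives a lower bound for (1) that is *uniform in the sparsity*. Each neuron reduces the total squared error by at most $\pi/(4G)$ on average. Proposition 4.2 shows that this constant cannot be lowered below $\pi/4$.
- Theorem 4.3 shows that the Gaussian MSE can be beaten only if the conditional mean of an output coordinate is nonlinear in the corresponding input. It follows that, at high rate, sparsity brings *no gain at leading order* (Corollary 4.4).
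- Theorem 5.1 bounds the MSE of (2) in terms of the ratio between the largest and smallest slopes of $f$. When this ratio is large and the data are sufficiently sparse, the bound has the *sharp constant*, and the Haar encoder is asymptotically optimal among all weights (Corollary 5.2).

The exact sparse limit of (1) at a fixed rate remains open. As in the two papers above, the encoder has no bias vector.

## 2. Related work

**Theory of shallow autoencoders.** Refinetti & Goldt (2022) describe training at vanishing rate, and Conde Mendes et al. (2026) analyze a spiked model in which nonlinear autoencoders find structure that PCA misses. Basu Roy Chowdhury & Weiner (2026) bound the optimal loss on sparse data for tied weights, an unquantized encoder and a power nonlinearity. The closest lower bounds are those of Shevchenko et al. (2023), which hold for all weights in (1) but require Gaussian data. We follow them in treating each Hermite degree with a trace inequality.

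**One-bit compressed sensing.** Recovery from the signs of linear measurements goes back to Boufounos & Baraniuk (2008). Lower bounds such as those of Jacques et al. (2013) and Chen et al. (2026) concern worst-case signals and arbitrary decoders. They vanish as the number of measurements per nonzero coordinate grows. Ours do not, because they use the form of the decoder.

**Tools.** Lemma A.1 is a case of Khare's (2021) bound for Schur products, which refines that of Vybíral (2020). Size-bias coupling is standard in probability (Arratia et al., 2019). The construction in Proposition 4.2 borrows the idea of many disjoint recovery sets at small redundancy from batch codes (Ishai et al., 2004) and codes for private information retrieval (Fazeli et al., 2015).

## 3. Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{L^2}$ for the norm of a random variable. The index $I$ is uniform on $\{1,\dots,d\}$ and independent of everything else. As in Kögler et al. (2024), each occurrence of $\operatorname{sign}(0)$ is an independent uniform sign. Catalan's constant is $G=\sum_{k\ge0}(-1)^k(2k+1)^{-2}\approx0.916$.

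**Data distribution and MSE.** Throughout, the source is an i.i.d. *Gaussian scale mixture*:
$$x_i=\sqrt{v_i}\,g_i,\qquad v_i\ge0\ \text{ i.i.d.},\qquad \mathbb Ev_i=1,\tag{3}$$
where $\boldsymbol g\sim\mathcal N(0,\boldsymbol I)$ is independent of $\boldsymbol v$. Put $p=\mathbb P(v_1>0)$. Taking $v_i\in\{0,1/p\}$ gives the sparse Gaussian law $\mathrm{SG}_d(p)$. The class also contains the Laplace and sparse Laplace laws with which Kögler et al. model whitened CIFAR-10 images.

For $\gamma\ge0$, define
$$D(r,\gamma)=1-\frac{r}{\max\{r,1\}+\gamma},\qquad \mathcal R_{\rm Gauss}(r)=D\Big(r,\frac\pi2-1\Big).$$
The rank bound is $D(r,0)$. On Gaussian data, the minimum MSE of (1) tends to $\mathcal R_{\rm Gauss}(r)$ as $d\to\infty$. It is approached by encoders with unit rows and decoders equal to a bounded multiple of $\boldsymbol B^\top$ (Shevchenko et al., 2023, Theorem 4.2 and Propositions 4.3–4.4).

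## 4. Limits of a linear decoder

**Theorem 4.1 (A bound uniform in the sparsity).** *For every source (3) and all $n,d,\boldsymbol A,\boldsymbol B$, the autoencoder (1) satisfies*
$$\mathcal R\ge D(r,\gamma_*),\qquad\gamma_*=\frac{4G}{\pi}-1\approx0.166.$$
*In particular, $\mathcal R\ge1-\frac{\pi}{4G}r$ for $r\le1$.*

In words, one bit per coordinate always leaves at least $14\%$ of the variance unexplained. Some assumption on the source is needed, since the identity encoder attains $1-r$ on Rademacher data. Within the class (3), little room is left to improve the bound.

**Proposition 4.2 (An explicit autoencoder).** *There is an absolute constant $C$ with the following property. For $\boldsymbol x\sim\mathrm{SG}_d(p)$ and $n/d\to r\in(0,1]$, there are autoencoders (1) with*
$$\limsup_{d\to\infty}\mathcal R\le1-\Big(\frac\pi4-Cp^{1/13}\Big)r.$$

Thus the value $1-2r/\pi$ reached by gradient descent is not the global minimum for small $p$. Its explained variance $1-\mathcal R$ is always at least a fraction $8G/\pi^2\approx0.74$ of the optimum. No fraction above $8/\pi^2\approx0.81$ holds for all $p$.

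**When the Gaussian value is optimal.** Define the *response* of an autoencoder and its linear coefficient by
$$\psi(t)=\mathbb E[\hat x_I\mid x_I=t],\qquad\mu=\mathbb E[x_I\hat x_I].$$

**Theorem 4.3 (A linear response cannot exploit sparsity).** *Consider (1) with a source (3).*

*(i) If $\|\psi(x_1)-\mu x_1\|_{L^2}\le\delta|\mu|$ for some $\delta\in(0,1)$, then*
$$\mathcal R\ge D(r,\gamma),\qquad\gamma=\max\Big\{\gamma_*,\ \frac\pi2-1-\frac7{\log(1/\delta)}\Big\}.$$

*(ii) Fix the source and let $d\to\infty$ with $n/d\to r\in(0,\infty)$. Suppose $(x_I,\hat x_I)$ converges in law to $(X,Y)$ with $\mathbb E[Y\mid X]=cX$ for a constant $c$. Then $\liminf\mathcal R\ge\mathcal R_{\rm Gauss}(r)$.*

Part (ii) covers all weights, however obtained, whose output behaves in the limit as a multiple of the input plus independent centered noise. The Haar encoder is optimal in this class for every source (3) and every $r\le1$.

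At high rate no assumption on the response is needed, because a small MSE forces it to be nearly linear.

**Corollary 4.4 (High rate).** *For every source (3), every $r>1$ and all weights, the autoencoder (1) satisfies*
$$\mathcal R\ge\frac{\pi/2-1-14/\log r}{r+1}.$$
*For each such source, some autoencoders satisfy $\limsup_{d\to\infty}\mathcal R\le\mathcal R_{\rm Gauss}(r)$. Hence the optimal MSE in high dimension is $(\pi/2-1+o(1))/r$ as $r\to\infty$, uniformly over the source.*

All three lower bounds follow from one inequality. Define $\omega_k$ by
$$\frac{\arcsin(\cos\theta)}{\cos\theta}=\sum_{k\ge0}\omega_k\cos2k\theta.\tag{4}$$
Lemma A.3 shows that $\omega_k\ge0$, $\omega_0=4G/\pi$ and $\sum_k\omega_k=\pi/2$.

**Proposition 4.5 (Energy inequality).** *For every source (3) there are functions $h_0,h_1,\dots$, depending only on the source, with*
$$h_0(x)=x,\qquad\mathbb E[x_1h_k(x_1)]=1,\qquad\|h_k(x_1)\|_{L^2}\le24^k,$$
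*such that every autoencoder (1) satisfies*
$$\frac1d\mathbb E\|\hat{\boldsymbol x}\|^2\ge\Big(1-\frac1r\Big)_+\mu_0^2+\frac1r\sum_{k\ge0}\omega_k\mu_k^2,\qquad\mu_k=\mathbb E[h_k(x_I)\hat x_I].\tag{5}$$

Keeping only $k=0$ gives Theorem 4.1. A linear response makes all the $\mu_k$ equal, which restores the Gaussian constant $\pi/2$.

**Proof sketch.** Conditioning on the support of sparse Gaussian data and applying the Gaussian bound gives only $1-2r/(\pi p)$. The factor $1/p$ appears because this argument lets the decoder know the support.

We instead split the energy of each Hermite degree into $d$ pieces, one per input coordinate. Piece $i$ is proportional to $v_i$, so it can be rewritten with $v_i$ drawn from its size-biased law. This law dominates the original one. Each piece therefore comes from one common variance profile $\boldsymbol v$ by adding variance to a single coordinate.

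The added variance tilts each normalized encoder row by an angle $\theta$. Expanding in this angle lets us reassemble the $d$ pieces into matrices of rank at most $n$. We bound their norms by their traces, and the resulting series sums to the kernel (4). Appendix B contains the complete proofs for this section.

## 5. Limits of a nonlinear decoder

A bound specific to (2) must restrict $f$. Indeed, for generic $\boldsymbol A$ the numbers $(\boldsymbol A\boldsymbol z)_i$, with $\boldsymbol z\in\{\pm1\}^n$ and $i\le d$, are all distinct. An arbitrary $f$ can then implement any decoder.

We say that $f$ has *slope ratio at most $\kappa$* if, for some $c>0$,
$$\frac c\kappa\le\frac{f(t)-f(s)}{t-s}\le c\qquad\text{for all }s<t.$$
The function $\alpha_1t+\alpha_2\tanh(\alpha_3t)$ trained by Kögler et al. qualifies when $\alpha_1$ and $\alpha_1+\alpha_2\alpha_3$ are positive and within a factor $\kappa$ of each other. Put
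$$\sigma_r^2=\frac{\pi/2-1+(1-r)_+}{r},$$
which equals $\frac\pi{2r}-1$ for $r\le1$.

**Theorem 5.1 (The gain from a nonlinearity).** *For all $r_0>0$ and $\varepsilon\in(0,1)$ there is $R_0>0$ with the following property. For every source (3), all $n,d$ with $r\ge r_0$, all $\boldsymbol A,\boldsymbol B$, every $\kappa\ge1$ and every $f$ of slope ratio at most $\kappa$, the autoencoder (2) satisfies*
$$\mathcal R\ge\min\Big\{R_0,\ (1-\varepsilon)(1-p)\frac{\sigma_r^2}{\kappa^2}\Big\}.$$

Since $R_0$ does not depend on $\kappa$ or the source, the second term is the smaller one for large $\kappa$. Its constant is sharp.

**Corollary 5.2 (Optimality of the Haar encoder).** *Fix $r\le1$. Let $\mathcal R^*$ be the infimum of the MSE of (2) over all $\boldsymbol A$, all $\boldsymbol B$ and all $f$ of slope ratio at most $\kappa$. Let $\kappa\to\infty$, and let the source (3) vary so that $p\kappa^2\log\kappa\to0$. Then both $\liminf_{d\to\infty}\mathcal R^*$ and $\limsup_{d\to\infty}\mathcal R^*$ equal*
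$$(1+o(1))\,\frac{\pi/(2r)-1}{\kappa^2}.$$
*This value is attained by a Haar encoder, $\boldsymbol A\propto\boldsymbol B^\top$ and a leaky soft threshold $f$.*

The two architectures thus differ on very sparse Gaussian data. With a linear decoder, the Haar encoder is suboptimal by a constant. With a strong nonlinearity, in the regime of Corollary 5.2, it is asymptotically optimal.

**Proof sketch.** Rescale so that $\xi=f^{-1}$ has slopes in $[1,\kappa]$. Then $\kappa^2\mathcal R$ dominates the mean squared distance between the linear output and $\xi(\boldsymbol x)$. We bound each Hermite degree of this difference by a trace, as in Section 4.

If reconstruction were exact, each normalized trace would be an average of $\xi'$, and hence at least $1$. The difficulty is that $\xi$ can amplify an error of size $1/\kappa$ to order one. Lemma C.2 uses monotonicity to show that the traces remain at least $1-o(1)$. The complete proofs are in Appendix C.

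## A. Notation and auxiliary results

### A.1. Additional notation

Write $\boldsymbol y=\boldsymbol A\operatorname{sign}(\boldsymbol B\boldsymbol x)$ and $\boldsymbol B=(b_{ji})$. Let $\boldsymbol a_j=(a_{ji})_{i\le d}$ be $\sqrt{2/\pi}$ times column $j$ of $\boldsymbol A$. Define
$$s_j(\boldsymbol v)=\Big(\sum_iv_ib_{ji}^2\Big)^{1/2},\qquad\boldsymbol u_j(\boldsymbol v)=\frac{(\sqrt{v_i}\,b_{ji})_{i\le d}}{s_j(\boldsymbol v)},$$
with $\boldsymbol u_j=0$ if $s_j=0$. Let $\boldsymbol w_j=\boldsymbol u_j(\boldsymbol v)$ if $s_j(\boldsymbol v)>0$, and let $\boldsymbol w_j$ be a fixed unit vector otherwise.

Let $\boldsymbol y^\circ$ be the output with $\operatorname{sign}(0)$ replaced by $0$. The difference $\boldsymbol y-\boldsymbol y^\circ$ has conditional mean zero given $(\boldsymbol v,\boldsymbol g)$. It is therefore orthogonal to every square-integrable function of $(\boldsymbol v,\boldsymbol g)$.

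**Hermite expansion.** Write $\arcsin t=\sum_{\ell\ge0}c_\ell t^{2\ell+1}$, so that $c_0=1$, $c_\ell>0$ and $\sum_\ell c_\ell=\pi/2$. In terms of the orthonormal Hermite polynomials $H_m$,
$$\operatorname{sign}=\sqrt{2/\pi}\sum_{\ell\ge0}(-1)^\ell\sqrt{c_\ell}\,H_{2\ell+1}.$$
The map $H_m(\langle\boldsymbol u,\boldsymbol g\rangle)\mapsto\boldsymbol u^{\otimes m}$, for unit $\boldsymbol u$, extends to an isometry from the degree-$m$ Hermite space to the symmetric tensors. Given $\boldsymbol v$, the degree-$(2\ell+1)$ component of $\boldsymbol y^\circ$ thus corresponds to $(-1)^\ell\sqrt{c_\ell}\,\boldsymbol T_\ell$, where
$$\boldsymbol T_\ell=\sum_j\boldsymbol a_j\otimes\boldsymbol u_j(\boldsymbol v)^{\otimes(2\ell+1)}.$$
In particular,
$$\mathbb E\|\boldsymbol y\|^2\ge\sum_{\ell\ge0}c_\ell\,\mathbb E\|\boldsymbol T_\ell\|^2.\tag{6}$$

**Size bias.** Let $v_i^*>0$ have the law defined by $\mathbb E\Phi(v_i^*)=\mathbb E[v_i\Phi(v_i)]$. The pairs $(v_i,v_i^*)$ are i.i.d., and each proof specifies the coupling within a pair. Let $\boldsymbol v^{(i)}$ be $\boldsymbol v$ with entry $i$ replaced by $v_i^*$. By independence,
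$$\mathbb E[v_i\Phi(\boldsymbol v)]=\mathbb E\Phi(\boldsymbol v^{(i)}).\tag{7}$$
Set $t_{ji}=b_{ji}/s_j(\boldsymbol v^{(i)})$ if $b_{ji}\ne0$, and $t_{ji}=0$ otherwise. By (7), $\mathbb Et_{ji}^2=\mathbb Eu_{ji}(\boldsymbol v)^2\le1$.

### A.2. Auxiliary results

**Lemma A.1 (Rank inequality).** *For $\boldsymbol a_j,\boldsymbol z_j\in\mathbb R^d$, unit vectors $\boldsymbol w_j$ and an integer $m\ge0$,*
$$\Big\|\sum_{j=1}^n\boldsymbol a_j\otimes\boldsymbol z_j\otimes\boldsymbol w_j^{\otimes2m}\Big\|^2\ge\frac1n\Big(\sum_{j=1}^n\langle\boldsymbol a_j,\boldsymbol z_j\rangle\Big)^2.$$
*If $m=0$, the factor $1/n$ can be replaced by $1/\min\{n,d\}$.*

*Proof.* The tensor has the same entries as the square matrix
$$\boldsymbol M=\sum_j(\boldsymbol a_j\otimes\boldsymbol w_j^{\otimes m})(\boldsymbol z_j\otimes\boldsymbol w_j^{\otimes m})^\top.$$
Its trace is $\sum_j\langle\boldsymbol a_j,\boldsymbol z_j\rangle$. Its rank is at most $n$, and at most $d$ if $m=0$. Now use $(\operatorname{Tr}\boldsymbol M)^2\le\operatorname{rank}(\boldsymbol M)\|\boldsymbol M\|^2$. ∎

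Let $\varphi$ be the standard normal density. For $m\ge0$, with $(-1)!!=1$, define
$$W_m(t)=\frac{t^{2m}\varphi(t)}{(2m-1)!!},\qquad\zeta_m(t)=-\frac{W_m'(t)}{\varphi(t)}=\frac{t^{2m+1}-2mt^{2m-1}}{(2m-1)!!}.$$
Each $W_m$ is a probability density, and $\zeta_0(t)=t$.

**Lemma A.2 (Gaussian identities).** *Let $g\sim\mathcal N(0,1)$.*

*(i) We have $\mathbb E[\zeta_m(g)\mathbf 1_{g>\tau}]=W_m(\tau)$, and $\mathbb E[\zeta_m(g)\xi(g)]=\int\xi'W_m$ for Lipschitz $\xi$. In particular, $\mathbb E\zeta_m(g)=0$ and $\mathbb E[g\zeta_m(g)]=1$.*

*(ii) $\|\zeta_m(g)\|_{L^2}\le4^m$.*

*(iii) $\mathbb E[\zeta_m(g_i)y_i\mid\boldsymbol v]=\sum_ja_{ji}u_{ji}(1-u_{ji}^2)^m$, where $u_{ji}=u_{ji}(\boldsymbol v)$.*

*Proof.* Part (i) is integration by parts. For (ii), the case $m=0$ is immediate, and for $m\ge1$,
$$\mathbb E\zeta_m(g)^2=\Big(1+\frac{4m^2}{4m-1}\Big)\prod_{k=1}^m\frac{(4k-1)(4k-3)}{(2k-1)^2}\le(1+2m)4^m\le16^m.$$
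For (iii), take a unit vector $\boldsymbol u$ with $|u_i|<1$ and put $\tau=u_i/\sqrt{1-u_i^2}$. The function $t\mapsto\mathbb E[\operatorname{sign}\langle\boldsymbol u,\boldsymbol g\rangle\mid g_i=t]$ has derivative $2\tau\varphi(\tau t)$. By (i),
$$\mathbb E[\zeta_m(g_i)\operatorname{sign}\langle\boldsymbol u,\boldsymbol g\rangle]=\sqrt{2/\pi}\,\tau(1+\tau^2)^{-m-1/2}=\sqrt{2/\pi}\,u_i(1-u_i^2)^m.$$
If $u_i=\pm1$, both ends equal $\pm2W_m(0)$. Summing over the neurons gives (iii). ∎

**Lemma A.3 (The cosine series).** *The coefficients in (4) are nonnegative and sum to $\pi/2$. Moreover, $\omega_0=4G/\pi$ and $\sum_{k>K}\omega_k\le\frac2{\pi(K+1)}$ for every integer $K\ge0$.*

*Proof.* The left side of (4) is $\sum_\ell c_\ell\cos^{2\ell}\theta$, and $\cos^{2\ell}\theta$ is a convex combination of the functions $\cos2k\theta$. This gives the first statement.

Multiply (4) by $\cos\theta$ and compare with
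$$\arcsin(\cos\theta)=\frac4\pi\sum_{k\ge0}\frac{\cos((2k+1)\theta)}{(2k+1)^2}.$$
We obtain $2\omega_0+\omega_1=8/\pi$, and $\omega_k+\omega_{k+1}=\frac8{\pi(2k+1)^2}$ for $k\ge1$. The alternating sum of these equations is $2\omega_0=8G/\pi$. They also give $\omega_k\le\frac2{\pi k(k+1)}$ for $k\ge1$, which telescopes. ∎

## B. Proofs for the linear decoder

### B.1. Proof of Proposition 4.5

**Step 1: a common variance profile.** We have $\mathbb P(v_i^*>t)=\mathbb E[v_i\mathbf 1_{v_i>t}]\ge\mathbb P(v_i>t)$, since increasing functions of $v_i$ are nonnegatively correlated. The quantile coupling therefore gives $v_i\le v_i^*$.

Define $\theta_{ji}\in[-\pi/2,\pi/2]$ by
$$\sin\theta_{ji}=\sqrt{v_i^*-v_i}\;t_{ji}.$$
Since $s_j(\boldsymbol v^{(i)})^2=s_j(\boldsymbol v)^2+(v_i^*-v_i)b_{ji}^2$, we have $\cos\theta_{ji}=s_j(\boldsymbol v)/s_j(\boldsymbol v^{(i)})$ whenever $t_{ji}\ne0$. Hence, if $t_{ji}t_{j'i}\ne0$,
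$$\langle\boldsymbol u_j(\boldsymbol v^{(i)}),\boldsymbol u_{j'}(\boldsymbol v^{(i)})\rangle=\sin\theta_{ji}\sin\theta_{j'i}+\cos\theta_{ji}\cos\theta_{j'i}\,\langle\boldsymbol w_j,\boldsymbol w_{j'}\rangle.\tag{8}$$
The vectors $\boldsymbol w_j$ do not depend on $i$. Define a finite signed measure $\nu$ on $[-\pi/2,\pi/2]$ by
$$\nu(\chi)=\frac1d\sum_{i,j}a_{ji}\,\mathbb E[t_{ji}\chi(\theta_{ji})].$$

**Step 2: the rank inequality.** Split $\|\boldsymbol T_\ell\|^2$ according to the coordinate $i$ of the first factor $\boldsymbol u_j$. Each piece carries a factor $v_i$, so (7) gives
$$\mathbb E\|\boldsymbol T_\ell\|^2=\mathbb E\sum_i\sum_{j,j'}\langle\boldsymbol a_j,\boldsymbol a_{j'}\rangle\,t_{ji}t_{j'i}\,\langle\boldsymbol u_j(\boldsymbol v^{(i)}),\boldsymbol u_{j'}(\boldsymbol v^{(i)})\rangle^{2\ell}.$$
Insert (8) and expand. With $\boldsymbol z_j^{\ell,q}=(t_{ji}\sin^{2\ell-q}\theta_{ji}\cos^q\theta_{ji})_{i\le d}$, we get
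$$\mathbb E\|\boldsymbol T_\ell\|^2=\sum_{q=0}^{2\ell}\binom{2\ell}q\mathbb E\Big\|\sum_j\boldsymbol a_j\otimes\boldsymbol z_j^{\ell,q}\otimes\boldsymbol w_j^{\otimes q}\Big\|^2.$$
Discard the terms with $q$ odd. To the others, apply Lemma A.1 and then Jensen's inequality:
$$\begin{aligned}\frac1d\mathbb E\|\boldsymbol T_\ell\|^2&\ge\frac1r\sum_{q\text{ even}}\binom{2\ell}q\,\nu(\sin^{2\ell-q}\cos^q)^2\\&=\frac1r\iint\frac{\cos^{2\ell}(\theta-\theta')+\cos^{2\ell}(\theta+\theta')}2\,d\nu(\theta)\,d\nu(\theta').\end{aligned}$$
For $\ell=0$, the factor $1/r$ can be replaced by $\max\{1,1/r\}$.

Multiply by $c_\ell$ and sum over $\ell$. The series under the integral converges uniformly. By (4), its sum is $\sum_k\omega_k\cos2k\theta\cos2k\theta'$. Together with (6), this proves (5) with $\mu_k=\nu(\cos2k\theta)$.

**Step 3: identifying $\mu_k$.** Let $P_k$ be the Chebyshev polynomial with $P_k(\cos\theta)=\cos k\theta$. For $\lambda\in[0,1]$, write
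$$P_k(1-2\lambda+2\lambda s)=\sum_{m=0}^k\beta_{km}(\lambda)s^m.$$
Then
$$\sum_m\beta_{km}(\lambda)=1,\qquad\sum_m|\beta_{km}(\lambda)|\le6^k.\tag{9}$$
The equality follows by setting $s=1$. For the inequality, the roots of $P_k(2z-1)$ are positive, so its coefficients alternate in sign. Their absolute values sum to $|P_k(-3)|\le6^k$. Substituting $z=1-\lambda+\lambda s$ cannot increase this sum.

Put $\lambda_i=1-v_i/v_i^*$. Then $\sin^2\theta_{ji}=\lambda_iu_{ji}(\boldsymbol v^{(i)})^2$, so
$$\cos2k\theta_{ji}=\sum_m\beta_{km}(\lambda_i)\big(1-u_{ji}(\boldsymbol v^{(i)})^2\big)^m.$$
Let $\bar\beta_{km}(w)=\mathbb E[\beta_{km}(\lambda_i)\mid v_i^*=w]$. These coefficients also satisfy (9). Condition on $\boldsymbol v^{(i)}$, apply (7), and use Lemma A.2(iii). This yields
$$\nu(\cos2k\theta)=\frac1d\sum_i\mathbb E[Z_{k,i}\,y_i],\qquad Z_{k,i}=\sqrt{v_i}\sum_m\bar\beta_{km}(v_i)\zeta_m(g_i).$$
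By (9) and Lemma A.2, we have $Z_{0,i}=x_i$, $\mathbb E[Z_{k,i}x_i]=1$ and $\|Z_{k,i}\|_{L^2}\le24^k$. Finally, $y_i$ depends on $(v_i,g_i)$ only through $x_i$. Thus $h_k(x)=\mathbb E[Z_{k,1}\mid x_1=x]$ has the required properties. ∎

### B.2. Proofs of Theorems 4.1 and 4.3

Note that $\mu_0=\mu$. If $\sum_k\omega_k\mu_k^2\ge(1+\gamma)\mu^2$ for some $\gamma\ge0$, then (5) gives
$$\mathcal R\ge1-2\mu+\frac{\max\{r,1\}+\gamma}{r}\,\mu^2\ge D(r,\gamma).\tag{10}$$
The term $k=0$ allows $\gamma=\omega_0-1=\gamma_*$. This proves Theorem 4.1.

For Theorem 4.3(i), we have
$$|\mu_k-\mu|=\big|\mathbb E[h_k(x_1)(\psi(x_1)-\mu x_1)]\big|\le24^k\delta|\mu|.$$
Let $L=\log(1/\delta)$ and $K=\lfloor L/(2\log24)\rfloor$. Then $\mu_k^2\ge(1-2\sqrt\delta)\mu^2$ for $k\le K$. By Lemma A.3,
$$\sum_k\omega_k\mu_k^2\ge\Big(\frac\pi2-\frac2{\pi(K+1)}-\pi\sqrt\delta\Big)\mu^2\ge\Big(\frac\pi2-\frac7L\Big)\mu^2.$$
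The last step uses $\sqrt\delta\le2/(eL)$ and $\frac4\pi\log24+\frac{2\pi}e<7$. Now apply (10).

For (ii), it suffices to consider subsequences with $\mathcal R\le1$, along which $\|\hat x_I\|_{L^2}\le2$. By uniform integrability, $\mathbb E[h(x_I)\hat x_I]\to\mathbb E[h(X)Y]$ for bounded continuous $h$. Since the law of $x_I$ is fixed, this extends by approximation to all $h$ with $h(X)\in L^2$. Hence $\mu_k\to c$ for every $k$. Fatou's lemma in (5) gives
$$\liminf\mathcal R\ge1-2c+\frac{\max\{r,1\}+\pi/2-1}{r}\,c^2\ge\mathcal R_{\rm Gauss}(r).\qquad∎$$

### B.3. Proof of Corollary 4.4

The lower bound is immediate if $\mathcal R>1/(r+1)$. Otherwise, Jensen's inequality gives
$$(1-\mu)^2+\|\psi(x_1)-\mu x_1\|_{L^2}^2\le\mathcal R\le\frac1{r+1}\le(1-\mu)^2+\frac{\mu^2}r.$$
So Theorem 4.3(i) applies with $\delta=r^{-1/2}$. The bound follows from $D(r,\gamma)\ge\gamma/(r+1)$ for $0\le\gamma\le1$.

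For the upper bound, take the asymptotically optimal Gaussian weights $(\boldsymbol A,\boldsymbol B)$ from Section 3. Replace them by $(\boldsymbol O^\top\boldsymbol A,\boldsymbol B\boldsymbol O)$, with $\boldsymbol O$ a Haar orthogonal matrix. Let $\boldsymbol s$ be uniform on the unit sphere. Averaged over $\boldsymbol O$, the MSE is at most
$$1-\frac2d\,\mathbb E\|\boldsymbol x\|\;\mathbb E\langle\boldsymbol s,\boldsymbol A\operatorname{sign}(\boldsymbol B\boldsymbol s)\rangle+\frac1d\mathbb E\|\boldsymbol A\operatorname{sign}(\boldsymbol B\boldsymbol s)\|^2+(1-p)^d\frac{\|\boldsymbol A\|^2}d.$$
The last term accounts for $\boldsymbol x=0$ and tends to zero. With $\mathbb E\|\boldsymbol g\|$ in place of $\mathbb E\|\boldsymbol x\|$, the first three terms are the Gaussian MSE. That MSE is bounded, so the expected inner product is $O(\sqrt d)$. Both $\mathbb E\|\boldsymbol x\|$ and $\mathbb E\|\boldsymbol g\|$ equal $(1+o(1))\sqrt d$ by the law of large numbers. Hence some $\boldsymbol O$ gives MSE at most $\mathcal R_{\rm Gauss}(r)+o(1)$. ∎

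### B.4. Proof of Proposition 4.2

We use blocks of $N$ coordinates and $N$ neurons. When a block has a single nonzero coordinate, its neurons act together as a multilevel quantizer for that coordinate.

**Recovery sets.** Choose a prime $q\in[p^{-3/26},2p^{-3/26}]$, and put $L=\lceil q^{1/3}\rceil\le q$ and $N=q^4$. Index the coordinates and neurons of a block by $\mathbb F_q^4$. For $1\le l\le L$, let
$$\alpha_l=(1,0,l,0),\qquad\alpha_l'=(0,1,0,l).$$
The $L$ planes $\operatorname{span}(\alpha_l,\alpha_l')$ meet pairwise only at $0$.

There are $2Lq^3$ affine lines with one of these $2L$ directions. Let $\boldsymbol\Pi$ be the orthogonal projector of $\mathbb R^N$ onto the orthogonal complement of their indicator vectors. Then
$$\operatorname{Tr}\boldsymbol\Pi\ge N(1-2L/q),\qquad\boldsymbol\Pi\mathbf 1=0.$$
For each point $i$, the $2L$ sets
$$S_l^-(i)=\{i+s\alpha_l:s\ne0\},\qquad S_l^+(i)=\{i+s\alpha_l+t\alpha_l':s\ne0,\ t\ne0\}$$
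are disjoint. The first is a line with $i$ removed. The second is a disjoint union of lines, each with one point of $S_l^-(i)$ removed. Therefore
$$\boldsymbol\Pi\mathbf 1_{S_l^\pm(i)}=\pm\boldsymbol\Pi\boldsymbol e_i.\tag{11}$$

**The autoencoder.** Reserve $k=\lceil\sqrt d\rceil$ coordinates, and let $g_0$ be their sum divided by $\sqrt k$. From the other coordinates, form $\lfloor\min\{n,d-k\}/N\rfloor$ blocks. Coordinates outside the blocks are decoded as $0$, and unused neurons receive zero decoder weights.

Put $\tau_l=(l-\frac12)/L$ and $\rho_l=(\tau_l^{-2}-1)^{1/2}$. Let $\boldsymbol M$ be the $N\times N$ matrix whose $i$-th column is $\sum_l\rho_l(\mathbf 1_{S_l^+(i)}-\mathbf 1_{S_l^-(i)})$. A block $\boldsymbol x'$ is reconstructed as
$$\hat{\boldsymbol x}'=\frac1{2L}\sqrt{\frac\pi{2p}}\;\boldsymbol\Pi\operatorname{sign}\big(\sqrt p\,\boldsymbol M\boldsymbol x'+g_0\mathbf 1\big).$$
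This has the form (1), since $g_0$ is linear in $\boldsymbol x$.

**The error.** A block reduces the squared error by $\Gamma=2\langle\boldsymbol x',\hat{\boldsymbol x}'\rangle-\|\hat{\boldsymbol x}'\|^2$. For fixed $p$, the function $\mathbb E[\Gamma\mid g_0]$ is bounded, and continuous away from $g_0=0$. By the central limit theorem, we may compute its limiting mean with $g_0\sim\mathcal N(0,1)$. There are three cases.

*No nonzero coordinate.* Then $\hat{\boldsymbol x}'=0$ and $\Gamma=0$.

*One nonzero coordinate.* Write $\boldsymbol x'=g\boldsymbol e_i/\sqrt p$. For each $i$, this case has probability $p(1-p)^{N-1}$. By (11) and $\boldsymbol\Pi\mathbf 1=0$,
$$\hat{\boldsymbol x}'=\sqrt{\frac\pi{2p}}\,Q\,\boldsymbol\Pi\boldsymbol e_i,\qquad Q=\frac1{2L}\sum_l\big[\operatorname{sign}(g_0+\rho_lg)-\operatorname{sign}(g_0-\rho_lg)\big].$$
Let $U=g/\sqrt{g^2+g_0^2}$. Almost surely $Q=\operatorname{sign}(U)\,\#\{l:|U|>\tau_l\}/L$, so $|Q-U|\le1/(2L)$. The radius $\sqrt{g^2+g_0^2}$ is independent of $U$ and has mean $\sqrt{\pi/2}$. Also $\mathbb EU^2=1/2$. The conditional mean of $\Gamma$ is therefore
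$$\frac{\Pi_{ii}}p\cdot\frac\pi2\,\mathbb E[2UQ-Q^2]\ge\frac{\Pi_{ii}}p\Big(\frac\pi4-\frac\pi{8L^2}\Big).$$

*At least two nonzero coordinates.* This event has probability at most $N^2p^2/2$, and it contributes at most $N^2p$ to $\mathbb E\|\boldsymbol x'\|^2$. We always have $\Gamma\ge-\|\boldsymbol x'\|^2-2\|\hat{\boldsymbol x}'\|^2$ and $\|\hat{\boldsymbol x}'\|^2\le N/p$. So this case contributes at least $-2N^3p$ to $\mathbb E\Gamma$.

Adding the three cases gives
$$\frac{\mathbb E\Gamma}N\ge(1-p)^{N-1}\Big(1-\frac{2L}q\Big)\Big(\frac\pi4-\frac\pi{8L^2}\Big)-2N^2p\ge\frac\pi4-Cp^{1/13},$$
because $L/q$, $L^{-2}$ and $N^2p$ are all $O(p^{1/13})$. The blocks cover $(r+o(1))d$ coordinates, and the claim follows. ∎

## C. Proofs for the nonlinear decoder

For $\ell\ge0$, define
$$N_\ell=\frac1d\sum_i\mathbb E\big[\sqrt{v_i}\,\zeta_\ell(g_i)\,y_i\big].$$

### C.1. Distance from coordinatewise functions

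**Lemma C.1.** *If $p<1$, then for every Lipschitz function $\xi$,*
$$\frac1d\mathbb E\|\boldsymbol y-\xi(\boldsymbol x)\|^2\ge\Big(\frac1r-1\Big)_+N_0^2+\frac{1-p}r\sum_{\ell\ge1}c_\ell N_\ell^2.$$

*Proof.* Replacing $\boldsymbol y$ by $\boldsymbol y^\circ$ does not increase the left side and does not change $N_\ell$. Given $\boldsymbol v$, decompose $\boldsymbol y^\circ-\xi(\boldsymbol x)$ into Hermite degrees in $\boldsymbol g$. We bound the energy of each odd degree.

*Degree one.* The orthonormal variables $x_1,\dots,x_d$ have degree one. By Bessel's inequality, the energy of this degree is at least $\|\boldsymbol M-m\boldsymbol I\|^2$, where $\boldsymbol M=\mathbb E[\boldsymbol y\boldsymbol x^\top]$ and $m=\mathbb E[x_1\xi(x_1)]$. The matrix $\boldsymbol M$ has rank at most $\min\{n,d\}$ and trace $dN_0$. Hence
$$\|\boldsymbol M-m\boldsymbol I\|^2\ge\|\boldsymbol M\|^2-\frac{(\operatorname{Tr}\boldsymbol M)^2}d\ge d\Big(\frac1r-1\Big)_+N_0^2.$$

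*Degree $2\ell+1\ge3$.* Given $\boldsymbol v$, coordinate $i$ of $\xi(\boldsymbol x)$ depends only on $g_i$. The tensor of $\xi(\boldsymbol x)$ is therefore supported on entries whose indices are all equal. Keep only the entries of $\boldsymbol T_\ell$ in which the first input index differs from all the other input indices.

Write $\boldsymbol u^{\setminus i}$ for $\boldsymbol u$ with coordinate $i$ set to zero. By (7), the energy of this degree is at least $c_\ell E_\ell$, where
$$E_\ell=\sum_i\mathbb E\Big\|\sum_jt_{ji}\,\boldsymbol a_j\otimes\big(\boldsymbol u_j(\boldsymbol v^{(i)})^{\setminus i}\big)^{\otimes2\ell}\Big\|^2.$$

This time, take $v_i^*$ independent of $v_i$. The $i$-th squared norm is a function of $\boldsymbol v^{(i)}$, so it is independent of $v_i$. We may therefore insert the factor $\mathbf 1_{v_i=0}/(1-p)$ in its expectation. If $v_i=0$ and $t_{ji}\ne0$, then
$$\boldsymbol u_j(\boldsymbol v^{(i)})^{\setminus i}=(1-v_i^*t_{ji}^2)^{1/2}\,\boldsymbol w_j.$$
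Consequently,
$$E_\ell=\frac1{1-p}\mathbb E\Big\|\sum_j\boldsymbol a_j\otimes\boldsymbol z_j\otimes\boldsymbol w_j^{\otimes2\ell}\Big\|^2,\qquad z_{ji}=\mathbf 1_{v_i=0}\,t_{ji}(1-v_i^*t_{ji}^2)^\ell.$$
By independence, (7) and Lemma A.2(iii), $\mathbb E\sum_j\langle\boldsymbol a_j,\boldsymbol z_j\rangle=(1-p)dN_\ell$. Lemma A.1 and Jensen's inequality give $E_\ell\ge(1-p)dN_\ell^2/r$. Summing over the degrees proves the lemma. ∎

### C.2. Stability of the traces

**Lemma C.2.** *For every $\ell\ge0$ and $\beta>0$ there is $C_{\ell,\beta}$ with the following property. Let $\kappa\ge1$, and let $\xi$ have all its slopes in $[1,\kappa]$. Let $g\sim\mathcal N(0,1)$, and let $\hat g$ be any random variable with $\Delta=\|\hat g-g\|_{L^2}<\infty$. Then*
$$\mathbb E[\zeta_\ell(g)\xi(\hat g)]\ge1-\beta(1+\kappa\Delta)-C_{\ell,\beta}\,\kappa\Delta^2.$$

*Proof.* Write $\zeta=\zeta_\ell(g)$. By Lemma A.2 and Cauchy–Schwarz, $\mathbb E[\zeta\xi(\hat g)]\ge1-4^\ell\kappa\Delta$. For any threshold $\Delta_0>0$, this proves the claim for $\Delta>\Delta_0$, with $C_{\ell,\beta}=4^\ell/\Delta_0$. It remains to treat $\Delta\le\Delta_0$, where $\Delta_0$ is small and depends only on $\ell$ and $\beta$.

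Choose $\eta\in(0,1/2)$ so small that the event $E=\{|g|<2\eta\text{ or }|g|>\eta^{-1}-\eta\}$ satisfies $\|\zeta\mathbf 1_E\|_{L^2}\le\beta/2$. Let $J=\{\tau:\eta\le|\tau|\le\eta^{-1}\}$, and decompose
$$\xi(t)=\xi(0)+t+\xi_1(t)+\xi_2(t),\qquad\xi_1'=(\xi'-1)\mathbf 1_J,\qquad\xi_2'=(\xi'-1)\mathbf 1_{J^c}.$$
The constant contributes nothing, since $\mathbb E\zeta=0$. We treat the other three terms in turn.

*The linear term.* We have $\mathbb E[\zeta\hat g]\ge1-4^\ell\Delta\ge1-\beta$ for small $\Delta_0$.

*The term $\xi_1$.* By Fubini's theorem,
$$\mathbb E[\zeta\xi_1(\hat g)]=\int_J(\xi'(\tau)-1)\,\mathbb E[\zeta\mathbf 1_{\hat g>\tau}]\,d\tau.$$
The indicators $\mathbf 1_{\hat g>\tau}$ and $\mathbf 1_{g>\tau}$ can differ only if $|g-\tau|\le\sqrt\Delta$ or $|\hat g-g|>\sqrt\Delta$. This has probability at most $\sqrt\Delta+\Delta$. Thus
$$\mathbb E[\zeta\mathbf 1_{\hat g>\tau}]\ge W_\ell(\tau)-4^\ell(\sqrt\Delta+\Delta)^{1/2}.$$
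Since $\min_JW_\ell>0$, the integral is nonnegative for small $\Delta_0$.

*The term $\xi_2$.* Lemma A.2(i) gives $\mathbb E[\zeta\xi_2(g)]\ge0$. The function $\xi_2$ is $\kappa$-Lipschitz and constant on each of the two intervals of $J$. So $\xi_2(\hat g)=\xi_2(g)$ outside $E\cup E'$, where $E'=\{|\hat g-g|>\eta\}$. By Hölder's and Markov's inequalities,
$$\|\zeta\mathbf 1_{E'}\|_{L^2}\le\|\zeta\|_{L^4}(\Delta/\eta)^{1/2}\le\beta/2$$
for small $\Delta_0$. Cauchy–Schwarz then gives $\mathbb E[\zeta\xi_2(\hat g)]\ge-\beta\kappa\Delta$.

Adding the three bounds proves the lemma. ∎

### C.3. Proof of Theorem 5.1

We may assume $p<1$ and $\kappa^2\mathcal R\le\sigma_r^2$, since otherwise there is nothing to prove. As $\sigma_r$ decreases in $r$, we then have $\kappa\sqrt{\mathcal R}\le\sigma_{r_0}$.

Rescale $\boldsymbol A$ and the argument of $f$ so that $f$ has slopes in $[1/\kappa,1]$. Then $\xi=f^{-1}$ has slopes in $[1,\kappa]$ and $\boldsymbol y=\xi(\hat{\boldsymbol x})$. Hence
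$$\kappa^2\mathcal R\ge\frac1d\mathbb E\|\boldsymbol y-\xi(\boldsymbol x)\|^2.\tag{12}$$

Fix $i$ and condition on $v_i=w>0$. Put $\hat g=\hat x_i/\sqrt w$ and $\xi_w(t)=\xi(\sqrt w\,t)/\sqrt w$. The function $\xi_w$ has slopes in $[1,\kappa]$, and
$$\sqrt w\,\zeta_\ell(g_i)y_i=w\,\zeta_\ell(g_i)\xi_w(\hat g).$$
Lemma C.2 applies conditionally, with $\Delta^2=w^{-1}\mathbb E[(\hat x_i-x_i)^2\mid v_i=w]$. Average its conclusion over uniform $i$ and over the probability measure $w\,\mathbb P(v_1\in dw)$. The average of $\Delta^2$ is at most $\mathcal R$, so
$$N_\ell\ge1-\beta(1+\kappa\sqrt{\mathcal R})-C_{\ell,\beta}\,\kappa\mathcal R\ge1-\beta(1+\sigma_{r_0})-C_{\ell,\beta}\,\sigma_{r_0}\sqrt{\mathcal R}.$$

Choose $K$ with $\sum_{\ell=1}^Kc_\ell\ge(1-\varepsilon/3)(\pi/2-1)$. Then choose $\beta$, and finally $R_0$, so that $\mathcal R\le R_0$ implies $N_\ell\ge1-\varepsilon/3$ for $0\le\ell\le K$. These choices depend only on $r_0$ and $\varepsilon$. If $\mathcal R\le R_0$, then (12) and Lemma C.1 give
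$$\kappa^2\mathcal R\ge(1-\varepsilon/3)^3(1-p)\sigma_r^2\ge(1-\varepsilon)(1-p)\sigma_r^2.\qquad∎$$

### C.4. Proof of Corollary 5.2

The lower bound follows from Theorem 5.1, since $p\to0$ and $\sigma_r^2/\kappa^2\to0$.

For the upper bound we use Proposition 5.1 of Kögler et al. (2024). It assumes that $r\le1$, that $\boldsymbol x$ has i.i.d. centered coordinates of unit variance, that $\boldsymbol B$ is a Haar encoder and that $f$ is Lipschitz. It states that the MSE of $f(\boldsymbol B^\top\operatorname{sign}(\boldsymbol B\boldsymbol x))$ converges almost surely to $\mathbb E(x_1-f(mx_1+sg))^2$. Here $g\sim\mathcal N(0,1)$ is independent of $x_1$, $m=r\sqrt{2/\pi}$ and $s^2=r(1-2r/\pi)$.

Since $s/m=\sigma_r$, the choice $\boldsymbol A=\boldsymbol B^\top/m$ gives the limiting MSE $\mathbb E(x_1-f(x_1+\sigma_rg))^2$. Put $\tau=\sqrt{8\log\kappa}$ and
$$f(t)=\frac t\kappa+\Big(1-\frac1\kappa\Big)\operatorname{sign}(t)\,(|t|-\sigma_r\tau)_+.$$
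This function has slope ratio $\kappa$ and satisfies $|f(t)-t|\le\sigma_r\tau$. Also $\mathbb E(|g|-\tau)_+^2\le e^{-\tau^2/2}=\kappa^{-4}$. Treating $v_1=0$ and $v_1>0$ separately, the limiting MSE is at most
$$\sigma_r^2\Big[\Big(\frac1\kappa+\frac1{\kappa^2}\Big)^2+p(1+\tau)^2\Big]=(1+o(1))\frac{\sigma_r^2}{\kappa^2}.\qquad∎$$
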